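# Exact Cyclic Causal Discovery from Few Soft Interventions with Unknown Targets, Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback loops and interventions with unknown targets are both common in experimental data. In this setting, the penalized likelihood method SCOUT is stated to recover the targets and an interventional Markov equivalence class under σ-faithfulness. However, σ-separation does not determine the edges inside a loop, and we show that the claim about targets is false without further hypotheses. We prove that the same score recovers the exact graph, the exact targets and the mechanisms, provided that some experiments are known to change only the noise and are sufficiently varied. The result holds for every contractive mechanism, with no faithfulness or genericity condition. For $d$ variables with at most $m$ parents each, $m+2\log_2 d+O(1)$ experiments that rescale the noise of random unknown subsets suffice, for all positive $C^1$ noise densities. For two classes of arbitrarily dense graphs, $O(\log d)$ experiments suffice. The logarithmic term is necessary for such designs.

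## 1. Introduction

A causal graph describes how a system responds to perturbations. In applications such as gene regulation, the graph contains cycles, and the variables affected by an experiment are often unknown.

Score-based methods address this problem by maximizing a penalized likelihood over graphs and targets. Turkoglu, Sethuraman and Fekri (2026) proposed such a method, SCOUT, for contractive additive noise models. Their Theorem 3.1 states that, under σ-faithfulness and regularity conditions, every maximizer has the true targets and a graph that is interventionally Markov equivalent to the true one.

Their argument rests on σ-separation, which carries little information about feedback. Two nodes in one strongly connected component are never σ-separated, and moving a target within a component changes no σ-separation. The first fact leaves the internal edges undetermined. The second leads to a counterexample to the theorem as stated (Example 4.2).

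We work instead with likelihood ratios between experiments. This gives conditions on the interventions under which the score identifies the entire model, whatever its mechanisms.

### 1.1 Related Works

**Cyclic graphs.** Lacerda et al. (2008) treat linear non-Gaussian models. Mooij et al. (2011) prove generic identifiability of bivariate cyclic models with additive Gaussian noise. Sethuraman et al. (2023) fit contractive models to hard interventions with known targets. Sethuraman and Fekri (2025) add confounders and state a guarantee up to Markov equivalence.

**Soft interventions.** The closest cyclic result is backShift (Rothenhäusler et al., 2015), which identifies linear models from three environments. Like us, it uses stability to remove a permutation ambiguity. The closest nonlinear results are those of Montagna (2026) and Montagna and Locatello (2026). They need only two auxiliary environments and allow non-additive noise, but assume acyclicity and forms of faithfulness.

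We borrow from Montagna the idea of examining points where derivatives of noise log-densities vanish. The cancellation of the Jacobian in a likelihood ratio is standard in nonlinear ICA (Hyvärinen et al., 2019), whose general theorems use a number of environments linear in $d$.

**Unknown targets.** The penalized score and its analysis through Kullback–Leibler divergence are due to Brouillard et al. (2020), for acyclic graphs. Yang et al. (2024) locate the targets of noise interventions in acyclic models under a faithfulness assumption. Logarithmic designs go back to Eberhardt et al. (2005). Lee et al. (2026) use them with unknown targets in linear acyclic latent models.

### 1.2 Contribution

- We prove exact recovery of the graph, targets and mechanisms without faithfulness (Theorem 3.4). Candidates may range over all mechanisms with a given contraction bound and all noise densities.
- We show that $m+2\log_2d+O(1)$ random experiments suffice, and that $m+2$ suffice for Gaussian noise with varying scale factors (Corollary 3.5).
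- We remove the dependence on $m$ for monotone edges, and for bounded feedback gain with Gaussian-like noise (Theorem 3.6).
- We give a logarithmic lower bound and counterexamples showing why conditions on the interventions are needed (Section 4).

### 1.3 Organization

Section 2 defines the model, and Section 3 states the results. Section 4 examines their limits, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Problem Setup

### 2.1 Structural Equations for Cyclic Causal Graphs

Fix $0<L<1$. Let $\mathcal G$ be a directed graph on $V=\{1,\dots,d\}$ without self-loops. Let $\mathcal F(\mathcal G)$ be the set of maps $f:\mathbb R^d\to\mathbb R^d$ that are $L$-Lipschitz in the Euclidean norm and whose $i$th component depends only on $x_{\mathrm{pa}_{\mathcal G}(i)}$. The structural equations are
$$X=f(X)+\epsilon,$$
where the $\epsilon_i$ are independent with densities $q_i$. The forward map $h=\mathrm{id}-f$ is a bi-Lipschitz bijection (Lemma A.1), so $X$ has density
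$$p(x)=|\det Dh(x)|\prod_i q_i(h_i(x))\quad\text{a.e.}\tag{1}$$

### 2.2 Modeling Interventions

Experiment $0$ is observational. Experiments $1,\dots,K$ are *noise experiments*, such as shifts and rescalings. A further $K'\ge0$ *general experiments* may also change mechanisms. The learner knows the type of each experiment, but none of the target sets $\mathcal I=(I_1,\dots,I_{K+K'})$.

A *model with structure* $(\mathcal G,\mathcal I)$ assigns to each experiment $k$ a mechanism $f^k\in\mathcal F(\mathcal G)$ and noise densities $q_i^k$, subject to
$$(f_i^k,q_i^k)=(f_i^0,q_i^0)\ \text{ for } i\notin I_k,\qquad f^k=f^0\ \text{ for }k\le K.$$

From now on, $f=f^0$, $h$, $q_i^k$ and the densities $p_k$ refer to the true model. Its structure is $(\mathcal G^*,\mathcal I^*)$, where $j\in\mathrm{pa}(i)$ exactly when $f_i$ depends on $x_j$. The vector $T_i\in\{0,1\}^K$ indicates the noise experiments that target $i$. The *response* of node $i$ is
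$$s_i(t)=\Big(\frac{d}{dt}\log\frac{q_i^k(t)}{q_i^0(t)}\Big)_{k=1}^K\in\mathbb R^K.$$

The noise interventions are *shared* if node $i$ has the same density $\tilde q_i\neq q_i^0$ whenever it is targeted, as in SCOUT's parametrization. In that case
$$s_i=\varphi_i'\,T_i,\qquad \varphi_i=\log(\tilde q_i/q_i^0)+\text{const}.$$
We never require a candidate's interventions to be shared.

## 3. Exact Recovery Under Soft Interventions with Unknown Targets

### 3.1 The Score Function

For each structure, let $\Theta(\mathcal G,\mathcal I)$ be any class of models with that structure. It may be a family of neural networks or the class of all such models. The score is
$$\mathcal S(\mathcal G,\mathcal I)=\sup_{\theta\in\Theta(\mathcal G,\mathcal I)}\sum_{k=0}^{K+K'}\mathbb E_{p_k}\log p_k^\theta(X)-\lambda_{\mathcal G}|\mathcal G|-\lambda_{\mathcal I}|\mathcal I|,$$
where $|\mathcal G|$ counts edges and $|\mathcal I|=\sum_k|I_k|$.

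**Assumption 3.1 (Regularity).** The true model lies in $\Theta(\mathcal G^*,\mathcal I^*)$, and $\mathbb E_{p_k}|\log p_k|<\infty$ for all $k$. For $k\le K$, each $q_i^k$ is positive and locally Lipschitz. Every target is effective: if $i\in I_k^*$, then $h_i(X)$ has different laws under $p_k$ and $p_0$.

For a noise experiment, effectiveness simply means $q_i^k\ne q_i^0$.

For a measurable $s:\mathbb R\to\mathbb R^n$, the *essential range* $\mathcal R(s)$ consists of the points all of whose neighborhoods have preimages of positive measure. Let $\mathrm{cone}(s)$ be the closure of $\{cu:c\in\mathbb R,\ u\in\mathcal R(s)\}$.

**Assumption 3.2 (Flatness).** $0\in\mathcal R(s_i)$ for every $i$.

For shared interventions on positive $C^1$ densities, every rescaling is flat. So is every shift, unless the density is bounded by $Ce^{-ct^2}$ for some $c,C>0$ (Lemma A.2). In particular, shifts of Gumbel, logistic and Student noise are flat.

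**Assumption 3.3 (Separation).**

1. $\mathrm{cone}(s_i)\cap\mathrm{cone}(s_l)=\{0\}$ for $i\ne l$.
2. For each node $i$ that has a parent, there are a matrix $\Pi$ and a vector $u\in\mathcal R(s_i)$ such that $\Pi s_l=0$ a.e. for all $l\in\mathrm{pa}(i)$, and $\Pi u\notin\mathrm{cone}(\Pi s_l)$ for all $l\ne i$.

Thus each response must remain distinguishable after the responses of the node's parents are projected out. Assumptions 3.2 and 3.3 place no restriction on the mechanisms along the graph.

**Theorem 3.4.** Under Assumptions 3.1–3.3, there is $\gamma>0$, depending only on the true model and $L$, with the following property. If $\lambda_{\mathcal G},\lambda_{\mathcal I}>0$ satisfy
$$\lambda_{\mathcal G}|\mathcal G^*|+\lambda_{\mathcal I}|\mathcal I^*|<\gamma,\qquad \lambda_{\mathcal I}\sum_{k>K}|I_k^*|<\lambda_{\mathcal G},\tag{2}$$
then:

1. $(\mathcal G^*,\mathcal I^*)$ is the unique maximizer of $\mathcal S$.
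2. Along any sequence of models approaching the supremum in $\mathcal S(\mathcal G^*,\mathcal I^*)$, the observational mechanisms $f_n$ satisfy $f_n-f_n(0)\to f-f(0)$ locally uniformly.

*Proof (Sketch).* The Jacobian of $(\log p_k/p_0)_{k=1}^K$ is $\sum_i s_i(h_i)\nabla h_i^\top$. Every candidate that fits the data gives a second decomposition of this matrix. By flatness, we can switch off all terms but one. Separation and contractivity then force the two decompositions to agree, which identifies the targets.

Next we hold the parents of $i$ at arbitrary values, project out their responses, and switch off the remaining nodes. This shows that every fitting candidate contains each true edge into $i$. The penalty removes superfluous edges and targets. Appendix B gives the full proof. ∎

### 3.2 The Number of Experiments

**Corollary 3.5.** Suppose $\mathcal G^*$ has in-degree at most $m$, and let $0<\eta<1$. Assumptions 3.2 and 3.3 hold in each of the following cases, with probability at least $1-\eta$ in (a) and (c).

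**(a)** The interventions are shared with $0\in\mathcal R(\varphi_i')$ for all $i$, the entries of the $T_i$ are independent fair bits, and
$$K\ge m+1+2\log_2d+\log_2(1/\eta).$$

**(b)** The noise is centered Gaussian, $K=m+2$, and every node is rescaled in every noise experiment. The matrix of scale factors lies outside a fixed Lebesgue null set.

**(c)** Each $q_i^0=e^{-U_i}$ has $U_i\in C^2$, $U_i'(0)=0$ and $0<a\le U_i''\le b$. Each node is targeted independently with probability $1/(m+2)$ in each noise experiment, with arbitrary positive scale factors $\sigma_{ki}\ne1$, and $K\ge e(m+2)\ln(d^2/\eta)$.

A design that succeeds here does so simultaneously for every mechanism with graph $\mathcal G^*$.

### 3.3 Dense Graphs

Let $\Lambda_{ij}$ be the Lipschitz constant of $f_i$ in the variable $x_j$. We call the spectral radius $\kappa$ of $\Lambda$ the *feedback gain*. It is zero for every acyclic graph, and it can be small even when all $d(d-1)$ edges are present.

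**Theorem 3.6.** Suppose Assumption 3.1 holds, the interventions are shared with $\varphi_i\in C^1$, and every $T_i$ is nonzero.

**(a) Monotone edges.** Suppose $K'=0$, $f\in C^1$, each $\varphi_i'$ has a zero, and $\partial_jf_i$ vanishes nowhere for each edge $j\to i$. If the $T_i$ are distinct, conclusion 1 of Theorem 3.4 holds. Hence $K=\lceil\log_2(d+1)\rceil$ experiments suffice.

**(b) Arbitrary mechanisms.** Suppose $0<\alpha\le\varphi_i'(t)/t\le\alpha\beta$ for all $i$ and $t\neq0$. If
$$\langle T_i,T_l\rangle\le\delta\langle T_i,T_i\rangle\quad(l\ne i),\qquad 4\beta\delta(1+\kappa)^2<1,\tag{3}$$
then both conclusions of Theorem 3.4 hold. There is a random design with
$$K=\lceil1200\,\beta^2(1+\kappa)^4\ln(d^2/\eta)\rceil$$
that satisfies (3) with probability at least $1-\eta$.

Part (a) includes the mechanisms $\tanh(W^\top x)$ used in SCOUT's simulations. Part (b) includes the noise of Corollary 3.5(c) rescaled by a common factor $\sigma>1$, with $\beta=b/a$.

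*Proof (Sketch).* In (a), each edge is already visible when all other responses are switched off. In (b), we use a maximum principle. The error in a candidate's $i$th mechanism does not depend on $x_i$, so moving $x_i$ amplifies its effect on the likelihood ratios. Under (3), the other nodes can cancel this effect only through a strictly larger relative error. The supremum of the relative errors must therefore be zero. ∎

### 3.4 Finding Targets Under Arbitrary Designs

Under a slightly stronger contraction bound, the targets can be recovered without any separation condition, even from one experiment.

**Proposition 3.7.** Suppose Assumption 3.1 holds, $K'=0$, and each coordinate of each $s_i$ has $0$ in its essential range. Suppose $L^2+L^4<1$, which holds for $L\le0.786$. For all sufficiently small positive penalties with $\lambda_{\mathcal G}|\mathcal G^*|<\lambda_{\mathcal I}$, every maximizer of $\mathcal S$ has targets $\mathcal I^*$.

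## 4. Lower Bound and Counterexamples

In this section, the candidate class contains the linear Gaussian models and is closed under relabeling of nodes.

**Proposition 4.1.** Suppose $K'=0$ and every intervention doubles the targeted noise variable.

1. If $2^K<d$, every design admits a one-edge linear Gaussian model whose structure is not the unique maximizer for any penalties.
2. If $d$ is even and $2^K\le d/8$, every random design admits a linear Gaussian model of in-degree one for which this failure has probability at least $1-1/e$.

Theorem 3.6(a) is therefore optimal to within one experiment. Corollary 3.5(a) has optimal order when $m=O(\log d)$, and Theorem 3.6(b) has optimal order for bounded $\beta$ and $\kappa$.

The following examples use $L>1/2$ and the system
$$X_1=\tfrac14X_2+\epsilon_1,\quad X_2=\tfrac12X_1+\epsilon_2,\qquad \epsilon_1\sim\mathcal N(0,5),\ \epsilon_2\sim\mathcal N(0,4).\tag{4}$$
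Its precision matrix is $\frac1{80}\begin{pmatrix}21&-14\\-14&21\end{pmatrix}$. The *swapped system*, obtained by exchanging the labels, therefore has the same law. The second residual of the swapped system is $X_2-X_1/4$.

**Example 4.2 (σ-faithfulness is insufficient).** Take one general experiment that negates the mechanism of node 1. This is the "noisy function" intervention of Turkoglu et al. (2026). The precision matrix becomes $\frac1{80}\begin{pmatrix}21&-6\\-6&21\end{pmatrix}$.

Let $C$ be the experiment indicator. No conditional independence holds among $X_1,X_2,C$:

- Both laws are centered with positive covariance, so $X_1$ and $X_2$ are dependent, marginally and given $C$.
- Both marginal variances change, so each $X_i$ depends on $C$.
- The likelihood ratio is proportional to $e^{-x_1x_2/10}$, so each $X_i$ depends on $C$ given the other variable.

Hence σ-faithfulness holds. The other hypotheses of their Theorem 3.1 (solvability, capacity, positivity and finite entropy) also hold when the candidate densities are positive.

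Both laws are invariant under exchanging labels, so the set of maximizers is invariant too. Thus, for every choice of penalties, some maximizer has a target set other than $\{1\}$, contrary to that theorem.

**Example 4.3 (Flatness cannot be dropped).** Take noise experiments with targets $(\{1\},\{1,2\})$ and shared shifts $(15/4,-1)$. Assumptions 3.1 and 3.3 hold. The mean in experiment 2 is $(4,1)$, so $X_2-X_1/4$ keeps its law. The swapped system therefore fits exactly with targets $(\{1,2\},\{1\})$ and ties with the truth.

**Example 4.4 (The experiment types matter).** Keep these targets, but use intervened variances $5+225\tau$ and $4-16\tau$ for small $\tau>0$. Assumptions 3.1–3.3 hold. In experiment 2,
$$X_2-\tfrac14X_1=\tfrac27\epsilon_1+\tfrac{15}{14}\epsilon_2$$
still has variance $5$. By continuity, it is uncorrelated with $X_1-aX_2$ for some $a$ near $1/2$, and hence independent of it.

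If candidates could change mechanisms freely in these experiments, the swapped system would fit experiment 2 by changing node 1 only. It would fit experiment 1 by changing both nodes, again tying with the truth.

## 5. Discussion and Conclusion

A small, sufficiently varied set of noise experiments makes penalized likelihood identify a nonlinear cyclic model exactly. The effective targets of any further soft interventions are then recovered as well. Our hypotheses replace faithfulness by conditions on the interventions, and Section 4 shows that conditions of this kind are needed.

Like the theorem they correct and strengthen, our results concern exact maximization of the population score, and $\gamma$ is not explicit. Finite-sample rates remain open. We also do not know whether $O(\log d)$ experiments suffice with no condition on in-degree, monotonicity or feedback gain.

## Appendix A. Solvability and Noise Responses

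**Lemma A.1.** For any $L$-Lipschitz $f$ and any $P\subseteq V$, the map $x\mapsto(x_P,(x-f(x))_{V\setminus P})$ is a bi-Lipschitz bijection of $\mathbb R^d$. In particular, it and its inverse preserve null sets.

*Proof.* Up to the order of coordinates, the map is $\mathrm{id}-Qf$ for a coordinate projection $Q$. Since $Qf$ is $L$-Lipschitz, Banach's fixed point theorem gives bijectivity. Distances are multiplied by factors in $[1-L,1+L]$. ∎

**Lemma A.2.** Let $q=e^{-U}$ be a positive $C^1$ density, and let $\varphi=\log(\tilde q/q)$.

1. If $\tilde q(t)=q(t/\sigma)/\sigma$ with $0<\sigma\ne1$, then $\varphi'$ has a zero.
2. If, in addition, $U\in C^2$, $U'(0)=0$ and $a\le U''\le b$, then $\varphi'(t)=(1-\sigma^{-2})\,t\,\omega(t)$ with $\omega(t)\in[a,b]$.
3. If $\tilde q(t)=q(t-\mu)$ and $\inf|\varphi'|>0$, then $q(t)\le Ce^{-ct^2}$ for some $c,C>0$.

*Proof.* (1) The two densities give the same mass to each open half-line at $0$. Hence $\varphi$ vanishes somewhere on each, and Rolle's theorem applies.

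(2) By the mean value theorem,
$$\varphi'(t)=(1-\sigma^{-1})U'(t)+\sigma^{-1}\big(U'(t)-U'(t/\sigma)\big)=(1-\sigma^{-1})\,t\,\big(U''(t_1)+\sigma^{-1}U''(t_2)\big)$$
for some $t_1,t_2$.

(3) By reflection, assume $\mu>0$. Here $\varphi(t)=U(t)-U(t-\mu)$, and $\varphi'$ has constant sign. If it were negative, then $q(t)/q(t-\mu)\to\infty$ as $t\to\infty$, contradicting integrability. So $\varphi'\ge c_0>0$. Summing increments of $U$ in steps of $\mu$, in both directions, gives $U(t)\ge ct^2-\log C$. ∎

## Appendix B. Theory

### B.1 Preliminaries

Let
$$\mathcal A=\{I-B:\ \|B\|_{\rm op}\le L,\ B_{ii}=0\text{ for all }i\}.$$
This is a compact set of invertible matrices. It contains the Jacobian of every forward map wherever that Jacobian exists.

**Lemma B.1 (Rank-one limits).** Let $D_1,\dots,D_d$ be closed sets of vectors, each invariant under real scaling, and let $u\ne0$ belong to at most one of them. Suppose
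$$M_nA_n=\bar M_n\bar A_n,\qquad A_n,\bar A_n\in\mathcal A,\qquad M_n\to ue_i^\top,$$
and column $l$ of $\bar M_n$ lies in $D_l$ for all $l$ and $n$. Then $\bar M_n\to ue_i^\top$ and $e_i^\top(A_n-\bar A_n)\to0$.

*Proof.* By compactness, it suffices to treat subsequences on which $A_n\to A$ and $\bar A_n\to\bar A$. Then $\bar M_n\to uz^\top$, where $z^\top=e_i^\top A\bar A^{-1}\neq0$.

If $z_l\ne0$, then $u\in D_l$. Hence exactly one entry $z_l$ is nonzero, and $e_i^\top A=z_le_l^\top\bar A$. If $l\ne i$, entry $i$ of this equation gives $|z_l|\ge1/L$, while entry $l$ gives $|z_l|\le L$. So $l=i$, and entry $i$ gives $z_i=1$. ∎

### B.2 From the Score to the Responses

Assumption 3.1 is in force from here through Section B.6.

**Definition B.2.** A map $\bar f\in\mathcal F(\mathcal G)$, with $\bar h=\mathrm{id}-\bar f$, is a *fit* for $(\mathcal G,\mathcal I)$ if:

- the coordinates of $\bar h(X)$ are independent under each of $p_0,\dots,p_K$;
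- for every $k$ and $i\notin I_k$, $\bar h_i(X)$ has the same law under $p_k$ and $p_0$.

Let $\Delta(\mathcal G,\mathcal I)$ be the infimum of $\sum_k\mathrm{KL}(p_k\|p_k^\theta)$ over *all* models with structure $(\mathcal G,\mathcal I)$. There are finitely many structures. Let $\gamma$ be the smallest positive value of $\Delta$, or $\infty$ if there is none.

**Lemma B.3.** Let $\theta_n$ be models with structure $(\mathcal G,\mathcal I)$ and observational mechanisms $f_n$. If $\sum_k\mathrm{KL}(p_k\|p_k^{\theta_n})\to0$, then a subsequence of $f_n-f_n(0)$ converges locally uniformly to a fit.

*Proof.* Absorb $f_n(0)$ into the noise in every experiment. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $\bar f\in\mathcal F(\mathcal G)$. By Pinsker's inequality, $p_k^{\theta_n}\to p_k$ in $L^1$. For bounded continuous $F$, dominated convergence then gives
$$\mathbb E_{p_k^{\theta_n}}F(X-f_n(X))\to\mathbb E_{p_k}F(\bar h(X)).$$
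The residual laws on the left have the independence and invariance properties in Definition B.2. Both properties pass to weak limits. ∎

**Lemma B.4.** For every fit there are locally Lipschitz $\bar r_i:\mathbb R\to\mathbb R^K$ such that
$$\sum_i r_i(h_i(x))=\sum_i\bar r_i(\bar h_i(x))\quad\text{for all }x,\tag{5}$$
where $r_i=(\log q_i^k/q_i^0)_{k=1}^K$. If $i\notin I_k$, coordinate $k$ of $\bar r_i$ is zero.

*Proof.* Let $\rho(x)$ be the left side of (5). It is locally Lipschitz, and (1) gives $\rho_k=\log(p_k/p_0)$ a.e.

Under $p_k$, the vector $\bar h(X)$ has an a.e. positive density, which is the product of its marginals $\bar q_i^k$. Therefore
$$\rho_k(\bar h^{-1}(y))=\sum_i\log\frac{\bar q_i^k(y_i)}{\bar q_i^0(y_i)}\quad\text{for a.e. }y.$$
By Fubini's theorem, we may fix all coordinates but one so that this holds for a.e. value of the remaining one. Thus each summand has a locally Lipschitz version. With these versions, the identity holds everywhere by continuity. ∎

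Put $\bar s_i=\bar r_i'$. Let $S(x)$ and $\bar S(x)$ be the $K\times d$ matrices with columns $s_i(h_i(x))$ and $\bar s_i(\bar h_i(x))$. By Rademacher's theorem and Lemma A.1, there is a set $\Omega$ of full measure on which
$$S\,Dh=\bar S\,D\bar h,\qquad s_i(h_i)\in\mathcal R(s_i),\qquad \bar s_i(\bar h_i)\in\mathcal R(\bar s_i).\tag{6}$$
On $\Omega$, the norms of $S$ and $\bar S$ are within a constant factor of each other.

Lemma A.1 also gives a **selection principle**. Given sets $E\subseteq\mathbb R^P$ and $E_l\subseteq\mathbb R$ $(l\notin P)$ of positive measure, some $x\in\Omega$ has $x_P\in E$ and $h_l(x)\in E_l$ for all $l\notin P$. The same holds for $\bar h$, and $P$ may be empty.

### B.3 Proof of Theorem 3.4

**Lemma B.5 (Targets).** Under Assumptions 3.2 and 3.3(1), every fit for $(\mathcal G,\mathcal I)$ satisfies $\mathcal R(\bar s_i)=\mathcal R(s_i)$ for all $i$. Consequently $I_k^*\subseteq I_k$ for $k\le K$.

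*Proof.* By flatness, select $x_n\in\Omega$ with $S(x_n)\to0$. Then $\bar S(x_n)\to0$. Essential ranges are closed, so $0\in\mathcal R(\bar s_l)$ for all $l$.

Let $0\ne u\in\mathcal R(\bar s_i)$. Using the coordinates $\bar h$, select $x_n\in\Omega$ with $\bar S(x_n)\to ue_i^\top$. Apply Lemma B.1 to (6), with the two sides exchanged and $D_l=\mathrm{cone}(s_l)$. It gives $s_i(h_i(x_n))\to u$. Hence $\mathcal R(\bar s_i)\subseteq\mathcal R(s_i)$ for every $i$.

In particular, column $l$ of $\bar S$ lies in $D_l$ on $\Omega$. Given $0\ne u\in\mathcal R(s_i)$, select $x_n\in\Omega$ with $S(x_n)\to ue_i^\top$. Lemma B.1 now gives $u\in\mathcal R(\bar s_i)$.

Finally, suppose $i\notin I_k$. Coordinate $k$ vanishes on $\mathcal R(\bar s_i)=\mathcal R(s_i)$, so $\log(q_i^k/q_i^0)$ is constant. Thus $q_i^k=q_i^0$ and $i\notin I_k^*$. ∎

**Lemma B.6 (Edges and mechanisms).** Under Assumptions 3.2 and 3.3, if $\bar f$ is a fit for $(\mathcal G,\mathcal I)$, then $\mathcal G^*\subseteq\mathcal G$. If $\mathcal G=\mathcal G^*$, then $\bar f-f$ is constant.

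*Proof.* Both claims are immediate at nodes without true parents. Fix $i$ with $P=\mathrm{pa}(i)\neq\emptyset$, and take $\Pi,u$ from Assumption 3.3(2). Note that $\Pi u\ne0$.

Let $E\subseteq\mathbb R^P$ have positive measure. Select $x_n\in\Omega$ with
$$(x_n)_P\in E,\qquad s_i(h_i(x_n))\to u,\qquad s_l(h_l(x_n))\to0\quad(l\notin P\cup\{i\}).$$
Since $\Pi$ annihilates the parent columns, $\Pi S(x_n)\to(\Pi u)e_i^\top$. By Lemma B.5, column $l$ of $\Pi\bar S(x_n)$ lies in $\Pi\mathcal R(s_l)\subseteq\mathrm{cone}(\Pi s_l)$. Lemma B.1, applied to $\Pi S\,Dh=\Pi\bar S\,D\bar h$, yields
$$\nabla f_i(x_n)-\nabla\bar f_i(x_n)\to0.\tag{7}$$

Let $j\in P$. The Lipschitz function $f_i$ depends on $x_j$, so $|\partial_jf_i|\ge c>0$ on some set $E\subseteq\mathbb R^P$ of positive measure. For this $E$, (7) shows that $\bar f_i$ depends on $x_j$. Hence $j\to i$ belongs to $\mathcal G$.

If $\mathcal G=\mathcal G^*$, then $f_i-\bar f_i$ is a function of $x_P$. If it were nonconstant, its gradient would be bounded away from zero on some $E$ of positive measure, contradicting (7). ∎

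*Proof of Theorem 3.4.* Write $J(\mathcal G,\mathcal I)$ for the penalty and $J^*=J(\mathcal G^*,\mathcal I^*)$. By Assumption 3.1,
$$\mathcal S(\mathcal G^*,\mathcal I^*)-\mathcal S(\mathcal G,\mathcal I)\ge\Delta(\mathcal G,\mathcal I)+J(\mathcal G,\mathcal I)-J^*.\tag{8}$$
If $\Delta>0$, the right side is at least $\gamma-J^*>0$.

If $\Delta=0$, Lemma B.3 provides a fit. Lemmas B.5 and B.6 give $\mathcal G\supseteq\mathcal G^*$ and $I_k\supseteq I_k^*$ for $k\le K$. There are two cases.

- If $\mathcal G\ne\mathcal G^*$, then $J-J^*\ge\lambda_{\mathcal G}-\lambda_{\mathcal I}\sum_{k>K}|I_k^*|>0$.
- If $\mathcal G=\mathcal G^*$, then $\bar h-h$ is constant. Effectiveness gives $I_k\supseteq I_k^*$ for $k>K$ as well. Thus $J>J^*$ unless $\mathcal I=\mathcal I^*$.

This proves conclusion 1. For conclusion 2, the total divergence tends to zero along the given sequence. By Lemmas B.3 and B.6, every subsequence of $f_n-f_n(0)$ has a further subsequence converging locally uniformly to $f-f(0)$. ∎

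### B.4 Proof of Corollary 3.5

Flatness is assumed in (a). It holds in (b) and (c) because $s_i$ is continuous and $s_i(0)=0$.

In (a) and (b), $\mathrm{cone}(s_i)=\mathbb Rc_i$ for a vector $c_i$. Assumption 3.3 then follows if, for every $i$,
$$c_i\notin\mathrm{span}\{c_j:j\in\mathrm{pa}(i)\},\qquad c_l\notin\mathrm{span}\{c_j:j\in\mathrm{pa}(i)\cup\{i\}\}\quad\text{for }l\notin\mathrm{pa}(i)\cup\{i\}.\tag{9}$$
Indeed, (9) makes the $c_i$ nonzero and pairwise nonparallel. For part 2, take the orthogonal projection whose kernel is the span of the parent vectors, and any nonzero $u\in\mathcal R(s_i)$.

(a) Here $c_i=T_i$. A subspace of dimension $r$ contains at most $2^r$ binary vectors, because some $r$ coordinates determine its elements (Odlyzko, 1988). Each of the at most $d^2$ conditions in (9) therefore fails with probability at most $2^{m+1-K}$. A union bound finishes this case.

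(b) Here $c_i=(1-\sigma_{ki}^{-2})_k$. Outside a null set of factors, every collection of at most $m+2$ of these vectors is linearly independent. This gives (9).

(c) Fix $l\ne i$ and put $\pi=1/(m+2)$. An experiment targets $i$ and avoids $\mathrm{pa}(i)\cup\{l\}$ with probability at least $\pi(1-\pi)^{m+1}\ge\pi/e$. With probability at least $1-d^2e^{-K\pi/e}\ge1-\eta$, such an experiment exists for every ordered pair $(i,l)$.

By Lemma A.2(2), the nonzero coordinates of $s_i(t)$ have uniformly bounded ratios. So every nonzero vector in $\mathrm{cone}(s_i)$ has exactly the support of $T_i$. These supports are distinct, which gives part 1 of Assumption 3.3.

For part 2, let $\Pi$ delete the experiments that target a parent of $i$, and let $u=s_i(1)$. For each $l\ne i$, the vector $\Pi u$ is nonzero in a coordinate where $\Pi s_l$ vanishes identically. ∎

### B.5 Proof of Theorem 3.6

In both parts, the $T_i$ are distinct nonzero binary vectors, and each $s_i$ is continuous and has a zero. Assumptions 3.2 and 3.3(1) therefore hold, so Lemma B.5 applies. Let $\bar f$ be a fit for $(\mathcal G,\mathcal I)$.

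**Part (a).** Fix $i$. Since $h$ is onto, there is $x$ with $S(x)=ue_i^\top$ for some $u\ne0$. Choose $x_n\in\Omega$ tending to $x$. Lemma B.1 with $D_l=\mathbb RT_l$ gives (7). For every true parent $j$, we have $\partial_jf_i(x_n)\to\partial_jf_i(x)\ne0$. Hence $\mathcal G^*\subseteq\mathcal G$. Since $K'=0$, Lemma B.5 and (8) finish the proof as before.

**Part (b).** We show that $\bar f-f$ is constant. This implies both conclusions of Lemma B.6, so the proof of Theorem 3.4 then applies unchanged.

Let $x^\circ=h^{-1}(0)$. Add a constant to $\bar f$ so that $\bar h(x^\circ)=0$, and normalize $\varphi_i(0)=0$. By Lemma B.5, $\bar r_i-\bar r_i(0)=\psi_iT_i$ for a locally Lipschitz scalar function $\psi_i$. Subtracting the value of (5) at $x^\circ$ gives
$$\sum_l\big(\psi_l(\bar h_l(x))-\varphi_l(h_l(x))\big)T_l=0\quad\text{for all }x.\tag{10}$$

*Step 1: $\psi_i=\varphi_i$.* On $\Omega$ we have $\|\bar S(x)\|\le C\|S(x)\|\le C'\|\bar h(x)\|$. Using Fubini's theorem and letting the other coordinates tend to zero gives $\|\bar s_l(t)\|\le C'|t|$ for a.e. $t$.

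Let $\xi(t)=\bar h^{-1}(te_i)$ and $\zeta(t)=h_i(\xi(t))$. For a.e. $t$, Fubini's theorem now provides $x_n\in\Omega$ with
$$\bar h_i(x_n)=t,\qquad x_n\to\xi(t),\qquad \bar S(x_n)\to\psi_i'(t)T_ie_i^\top.$$
Then $S(x_n)$ has the same limit. This follows from Lemma B.1 if the limit is nonzero, and from comparability of the norms otherwise. Since $S$ is continuous and $\varphi_l'$ vanishes only at $0$,
$$h_l(\xi(t))=0\quad(l\ne i),\qquad \psi_i'(t)=\varphi_i'(\zeta(t))\qquad\text{for a.e. }t.$$

The first identity extends to all $t$ by continuity. So (10) gives $\psi_i=\varphi_i\circ\zeta$. Differentiating and comparing with the second identity yields $\varphi_i'(\zeta)\zeta'=\varphi_i'(\zeta)$ a.e.

For $t\ne0$ we have $\xi(t)\ne x^\circ$, and hence $\zeta(t)\ne0$. Thus $\zeta'=1$ a.e. As $\zeta$ is Lipschitz and $\zeta(0)=0$, we get $\zeta(t)=t$ and $\psi_i=\varphi_i$.

*Step 2: a pointwise inequality.* Put
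$$g=\bar h-h,\qquad \Psi_l=\varphi_l(h_l+g_l)-\varphi_l(h_l).$$
The function $g_i$ does not depend on $x_i$, and (10) now reads $\sum_l\Psi_lT_l=0$. We have
$$\Psi_l\ge-\alpha\beta|h_l||g_l|\quad\text{always},\qquad \Psi_l\ge\alpha|h_l||g_l|\quad\text{if }h_lg_l\ge0.\tag{11}$$
To check this, note that $\varphi_l\ge0$, which settles the case $h_l=0$. By reflection, assume $h_l>0$. Then $\varphi_l'\ge\alpha h_l$ to the right of $h_l$, and $\varphi_l'\le\alpha\beta h_l$ to its left. Integrating gives (11).

Take the inner product of $\sum_l\Psi_lT_l=0$ with $T_i$, as in the coherence argument for sparse recovery (Donoho and Elad, 2003). By (3) and (11),
$$\Psi_i=-\sum_{l\ne i}\frac{\langle T_i,T_l\rangle}{\langle T_i,T_i\rangle}\Psi_l\le\alpha\beta\delta\sum_l|h_l||g_l|.\tag{12}$$

*Step 3: the maximum principle.* Choose $\kappa_1>\kappa$ with $4\beta\delta(1+\kappa_1)^2<1$. Define
$$w^\top=\mathbf 1^\top\sum_{n\ge0}(\Lambda/\kappa_1)^n,\qquad \|v\|_w=\sum_lw_l|v_l|.$$
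Then $w_l\ge1$ and $\sum_lw_l\Lambda_{li}\le\kappa_1w_i$. The quantity
$$M=\sup_{x\ne x^\circ}\max_l\frac{|g_l(x)|}{w_l\|h(x)\|_w}$$
is finite, because $\|g(x)\|\le2L\|x-x^\circ\|$ and $\|h(x)\|\ge(1-L)\|x-x^\circ\|$.

Fix $x\ne x^\circ$ and $i$, and put $N=\|h(x)\|_w$. Since $h_i(x+te_i)=h_i(x)+t$, we can choose $y=x+te_i$ with
$$|h_i(y)|=N/w_i,\qquad h_i(y)g_i(x)\ge0.$$
Then $g_i(y)=g_i(x)$ and $w_i|t|\le2N$. Also,
$$\|h(y)\|_w\le N+\sum_{l\ne i}w_l\big(|h_l(x)|+\Lambda_{li}|t|\big)\le2(1+\kappa_1)N.$$
Evaluating (11) and (12) at $y$ gives
$$\alpha\frac N{w_i}|g_i(x)|\le\Psi_i(y)\le\alpha\beta\delta M\|h(y)\|_w^2\le4\alpha\beta\delta(1+\kappa_1)^2MN^2.$$
Divide by $\alpha N^2$ and take the supremum over $x$ and $i$. We obtain $M\le4\beta\delta(1+\kappa_1)^2M$. Hence $M=0$ and $g=0$.

*The random design.* Put $\delta=1/(5\beta(1+\kappa)^2)$, and let the entries of the $T_i$ be independent Bernoulli variables with mean $\pi=\delta/4$. Chernoff's bounds give
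$$\Pr\big(\langle T_i,T_i\rangle\le K\pi/2\big)\le e^{-K\pi/8},\qquad \Pr\big(\langle T_i,T_l\rangle\ge2K\pi^2\big)\le e^{-K\pi^2/3}\quad(l\ne i).$$
Outside these events, every $T_i$ is nonzero and (3) holds. Their union has probability at most $d^2e^{-K\delta^2/48}\le\eta$. ∎

### B.6 Proof of Proposition 3.7

Suppose $(\mathcal G,\mathcal I)$ has a fit and $i\in I_k^*\setminus I_k$. Let $u\ne0$ lie in the essential range of coordinate $k$ of $s_i$. Select $x_n\in\Omega$ so that row $k$ of $S(x_n)$ tends to $ue_i^\top$. Along a subsequence, $Dh(x_n)\to I-B$ and $D\bar h(x_n)\to I-\bar B$ in $\mathcal A$.

Entry $(k,i)$ of $\bar S$ is zero. So (6) gives $e_i^\top(I-B)v=0$ for $v=(I-\bar B)^{-1}e_i\neq0$. Since $B_{ii}=0$, this implies $|v_i|\le L\|v_{-i}\|$. Moreover, $v_{-i}=(\bar Bv)_{-i}$ gives $\|v_{-i}\|\le L\|v\|$. Therefore $\|v\|^2\le(L^4+L^2)\|v\|^2$, a contradiction.

Every structure with $\Delta=0$ thus contains all true targets. If it has an extra target, then $J-J^*\ge\lambda_{\mathcal I}-\lambda_{\mathcal G}|\mathcal G^*|>0$. When $J^*<\gamma$, (8) completes the proof. ∎

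### B.7 Proof of Proposition 4.1

Let $i\to j$ be an isolated edge with
$$X_i=\epsilon_i,\qquad X_j=bX_i+\epsilon_j,\qquad b=L/2,$$
and centered Gaussian noise of variances $1$ and $1-b^2$. If $T_i=T_j$, the law of $(X_i,X_j)$ is exchangeable in every experiment. Reversing the edge then preserves the score. Such a pair exists whenever $2^K<d$, which proves part 1.

For part 2, fix a design and regard the $T_i$ as colors, of which there are at most $n=2^K$. Generate a uniform perfect matching by repeatedly choosing a node of the most frequent remaining color and giving it a uniform partner.

While $r\ge d/2\ge4n$ nodes remain, the partner has the same color with conditional probability at least $(r/n-1)/(r-1)\ge1/(2n)$. There are at least $d/4$ such steps. So the probability that no pair has equal colors is at most $e^{-d/(8n)}\le1/e$.

Averaging over the random design yields one fixed matching that contains an equal-colored pair with probability at least $1-1/e$. Placing the model above on each edge of this matching proves part 2. ∎
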